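\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Conserved Determinant: Short Proof of Cyclic Nullspace Coordination for Non-stop Aerial Carriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of a theorem of Gabellieri, Shen, Paolucci, and Franchi on $n\ge3$ flying carriers that hold a cable-suspended rigid load still without ever stopping. The theorem concerns out-of-phase sinusoidal internal forces of one frequency, placed on the edges of a Hamiltonian cycle. It assumes that, at each attachment point, the two edges and the static cable force are linearly independent. We observe that the determinant formed by the static force, the actual force, and the force derivative of a cable is constant in time. The hypotheses say that this constant is nonzero, and explicit lower bounds on tension and speed follow at once. The same conservation law shows that, if large internal forces and arbitrary cable directions are allowed, non-stop flight exists for any $n\ge3$ distinct attachment points from which the load can be held at all.
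\end{abstract}

\section{Introduction}\label{sec:intro}

Cables let several aircraft share a load and control its pose. Fixed-wing aircraft are attractive for this task because of their endurance~\cite{williams}, but they cannot hover. It is therefore natural to ask whether a rigid load can stay at rest while all of its carriers keep moving.

Gabellieri and Franchi~\cite{three} gave a positive answer for three carriers. Gabellieri, Shen, Paolucci, and Franchi~\cite{source} treated every $n\ge3$ by placing sinusoidal internal forces on a Hamiltonian cycle through the attachment points. Their main theorem, \cite[Prop.~1]{source}, states that this design works under two nondegeneracy conditions on the cycle. The design was later combined with feedback on the load pose in~\cite{girardello}.

Once equilibrium is checked, the proof in~\cite{source} takes four steps for each cable:
\begin{enumerate}
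\item[(a)] the force never vanishes, since it lies in an affine plane that misses the origin;
\item[(b)] its derivative never vanishes, since adjacent sinusoids have no common stationary point;
\item[(c)] the force and its derivative are never parallel;
\item[(d)] the speed has a uniform lower bound, expressed through the minor axis of an ellipse and an angle constant that is not computed.
\end{enumerate}

Two later works contain related proofs. Van Goor, Gabellieri, and Franchi~\cite[Sec.~III-C]{vangoor} carry out (a)--(c) for a random ellipse of internal forces. They use a rank assumption that holds when $n\ge4$ and no $n-1$ attachment points are collinear. Their conclusion holds almost surely, so it does not address a prescribed cycle. Franchi, Landi, and Gabellieri~\cite[Lemma~2 and Thm.~1]{landi}, in a study of variable-length cables, give the most concise argument for the cyclic design that we know. They include (a) among the hypotheses, prove (b) and (c), and obtain (d) by minimizing over a period.

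This work replaces the four steps with one identity. If $f_{0i}$ is the static force of the $i$-th cable and $f_i(t)$ is its actual force, then
\[
\det[\,f_{0i},\ f_i(t),\ \dot f_i(t)\,]\quad\text{does not depend on } t.
\]
Under the hypotheses of~\cite{source} this constant is nonzero, which bounds $\|f_i\times\dot f_i\|$ away from zero for all time. The resulting proof covers every cycle, coloring, amplitude, and frequency allowed in~\cite[Prop.~1]{source}. It needs no study of stationary points, no argument by contradiction, and no compactness, and all of its constants are explicit.

The design and the theorem are due to~\cite{source}, and we use the form of the phase condition given in~\cite{landi}. The conservation law is classical: it is that of the angular momentum in a central field~\cite[Ch.~2]{arnold}, here for a harmonic oscillator. Our contribution is to apply it to the cable forces. As a by-product, we obtain existence for any $n\ge3$ distinct attachment points that admit a static equilibrium, at the price of possibly large internal forces and unrestricted cable directions.

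Sec.~\ref{sec:model} recalls the model and the problem. Sec.~\ref{sec:method} contains the proof. Sec.~\ref{sec:remarks} comments on it and treats arbitrary distinct attachment points, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:model}

\subsection{Kinematics}

We use the model of~\cite{source}. A rigid load of mass $m_L$ is kept at a constant pose. Vectors are written in world axes, with the origin at the center of mass of the load and $e_3$ pointing upward. For $i=1,\dots,n$, a massless cable of length $L_i>0$ is attached to the load at the point $B_i$, whose position is $b_i\in\mathbb R^3$. The cable exerts the force $f_i$ on the load and has tension $T_i=\|f_i\|$. When $T_i>0$, its direction $q_i$ and the position $p_i$ of its carrier are
\begin{equation}\label{eq:kin}
q_i=f_i/T_i,\qquad p_i=b_i+L_iq_i .
\end{equation}

\subsection{Statics}

Let $f=(f_1,\dots,f_n)\in\mathbb R^{3n}$. The load is in equilibrium when
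\begin{equation}\label{eq:statics}
Gf:=\begin{bmatrix}\sum_i f_i\\ \sum_i b_i\times f_i\end{bmatrix}
=\begin{bmatrix}m_Lg\,e_3\\ 0\end{bmatrix}=:w_0 .
\end{equation}
Here $G$ is the grasp matrix, and the elements of $\ker G$ are called internal forces. We write $G^\dagger$ for the Moore--Penrose inverse.\footnote{In~\cite{source} the moment is written in body axes. This multiplies both sides of~\eqref{eq:statics} by an orthogonal matrix, and changes neither the solutions nor $G^\dagger w_0$.} Two standard facts underlie this and all the earlier proofs (see~\cite{yoshikawa} for the first).

\begin{fact}\label{fact}
(i) Two opposite forces applied at $B_i$ and $B_j$ along the line joining them form an internal force. (ii) If the attachment points are not all collinear, then $G$ is onto, so $G^\dagger w_0$ solves~\eqref{eq:statics}.
\end{fact}

\begin{proof}
(i) The forces $v$ and $-v$ have sum zero and moment $(b_i-b_j)\times v=0$. (ii) If $(v,\omega)$ is orthogonal to the image of $G$, then $v+\omega\times b_i=0$ for all $i$. So $\omega\times(b_j-b_i)=0$ for two independent differences $b_j-b_i$, which gives $\omega=0$ and then $v=0$.
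\end{proof}

\begin{problem}[Non-stop flight with a static load~\cite{source}]\label{prob}
Find $f:[0,\infty)\to\mathbb R^{3n}$ of class $C^1$ and positive constants $\underline T,\overline T,\underline v$ such that, for all $i$ and $t$,
\[
Gf(t)=w_0,\qquad \underline T<T_i(t)<\overline T,\qquad \|\dot p_i(t)\|\ge\underline v .
\]
\end{problem}

\section{Proposed Proof}\label{sec:method}

\subsection{Cable forces for a given Hamiltonian cycle}

Let $n\ge3$ and fix any Hamiltonian cycle $H$ on the carriers. Number the carriers in the order in which $H$ visits them, with indices taken modulo $n$, and let $u_i$ be the unit vector from $B_i$ to $B_{i+1}$. Let $f_0=(f_{01},\dots,f_{0n})$ be $G^\dagger w_0$, or any other solution of~\eqref{eq:statics}. For an amplitude $A>0$, a frequency $\xi>0$, and phases $\phi_1,\dots,\phi_n$, set
\begin{equation}\label{eq:design}
\begin{aligned}
\lambda_i(t)&=A\cos(\xi t+\phi_i),\\
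f_i(t)&=f_{0i}-\lambda_{i-1}(t)\,u_{i-1}+\lambda_i(t)\,u_i .
\end{aligned}
\end{equation}
This is the design $f=G^\dagger w_0+N(H)\lambda$ of~\cite{source}, written cable by cable. The vectors called $\delta_i$ and $\bar\delta_i$ there are $-u_{i-1}$ and $u_i$.

In~\cite{source} the phases come from a proper edge coloring of $H$, by $\{0,\pi/2\}$ or by $\{0,\pi/3,2\pi/3\}$ according to the parity of $n$. Every such coloring satisfies $\sin(\phi_i-\phi_{i-1})\ne0$ for all $i$, and we need nothing more.

\subsection{From the cable force to tension and speed}

A lower bound on $\|f_i\times\dot f_i\|$ controls both the tension and the speed.

\begin{lemma}\label{lem}
Let $f$ be of class $C^1$ with $Gf(t)=w_0$ for all $t$. Suppose that, for each $i$, there are positive constants $F_i,V_i,c_i$ such that, at all times,
\[
\|f_i\|\le F_i,\qquad \|\dot f_i\|\le V_i,\qquad \|f_i\times\dot f_i\|\ge c_i .
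\]
Then $c_i/V_i\le T_i\le F_i$ and $\|\dot p_i\|\ge L_ic_i/F_i^2$. In particular, $f$ solves Problem~\ref{prob}.
\end{lemma}

\begin{proof}
We have $c_i\le\|f_i\times\dot f_i\|\le T_iV_i$. Hence $q_i$ is a $C^1$ unit vector, orthogonal to $\dot q_i$, and by~\eqref{eq:kin}
\[
c_i\le\|T_iq_i\times(\dot T_iq_i+T_i\dot q_i)\|
=T_i^2\|\dot q_i\|\le \frac{F_i^2}{L_i}\|\dot p_i\| .\qedhere
\]
\end{proof}

\subsection{The conserved determinant}

The next statement is~\cite[Prop.~1]{source}, with explicit bounds added.

\begin{prop}\label{prop:main}
Let $n\ge3$, let $H$ be any Hamiltonian cycle, numbered as above, and let $A,\xi>0$. Assume that, for every $i$,
\begin{enumerate}
\item $B_{i-1}$, $B_i$, $B_{i+1}$ are not aligned;
\item $f_{0i}\notin\operatorname{span}\{u_{i-1},u_i\}$;
\item $\sin(\phi_i-\phi_{i-1})\neq0$.
\end{enumerate}
Then the forces~\eqref{eq:design} solve Problem~\ref{prob}. More precisely, the number
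\[
D_i:=A^2\xi\,\sin(\phi_i-\phi_{i-1})\,\det[f_{0i},u_{i-1},u_i]
\]
is nonzero, and with $c_i:=|D_i|/\|f_{0i}\|$ we have, at all times,
\begin{equation}\label{eq:bounds}
\frac{c_i}{2A\xi}\le T_i\le\|f_{0i}\|+2A,\quad
\|\dot p_i\|\ge\frac{L_i\,c_i}{(\|f_{0i}\|+2A)^2}.
\end{equation}
\end{prop}

\begin{proof}
The forces~\eqref{eq:design} are smooth, and $Gf=w_0$ by Fact~\ref{fact}. Conditions 1)--3) say that $D_i\neq0$. Expanding the determinant by multilinearity, and using the subtraction formula for the sine, we get
\begin{equation}\label{eq:key}
\begin{aligned}
&\det[f_{0i},f_i,\dot f_i]\\
&\quad=(\lambda_i\dot\lambda_{i-1}-\lambda_{i-1}\dot\lambda_i)\det[f_{0i},u_{i-1},u_i]=D_i .
\end{aligned}
\end{equation}
The left-hand side is $f_{0i}\cdot(f_i\times\dot f_i)$, so $\|f_i\times\dot f_i\|\ge c_i$. Lemma~\ref{lem} now applies with $F_i=\|f_{0i}\|+2A$ and $V_i=2A\xi$.
\end{proof}

This completes the proof of the theorem of~\cite{source}. Nothing below is needed for it.

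\section{Remarks and Extension}\label{sec:remarks}

\subsection{Remarks on the identity and the free parameters}

\begin{remark}[Meaning of the identity]
The internal part $\tilde f_i=f_i-f_{0i}$ obeys $\ddot{\tilde f}_i=-\xi^2\tilde f_i$, so its ``angular momentum'' $\tilde f_i\times\dot{\tilde f}_i$ is constant. The number $D_i$ is the scalar product of this vector with $f_{0i}$. It also equals $T_i^2\,f_{0i}\cdot(q_i\times\dot q_i)$. Thus each carrier revolves, always in the same sense, about the line along which its cable would lie in static hover.
\end{remark}

\begin{remark}[Quality of the bounds]
The bounds~\eqref{eq:bounds} are not sharp, but for small $A$ they are easily improved. Since $D_i=-\tilde f_i\cdot(f_i\times\dot f_i)$ and $\|\tilde f_i\|\le2A$, they also hold with $c_i=|D_i|/(2A)$. In both versions the speed bound is proportional to $\xi$, while the tension bounds do not depend on $\xi$. One can therefore read off a frequency that guarantees any required minimum speed.
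\end{remark}

\begin{remark}[Other waveforms]
The determinant is constant because the $\lambda_i$ are sinusoids of a common frequency, as in~\cite[Prop.~1]{source}. The auxiliary result \cite[Lemma~1]{source} gives nonzero speed at each instant for more general waveforms. It is neither used nor reproved here.
\end{remark}

\subsection{Arbitrary distinct attachment points}

Some loads have no cycle to which Proposition~\ref{prop:main} applies. For example, if $n=4$ and three attachment points are aligned, then these three are consecutive on every cycle and condition 1) fails. This example also violates the non-collinearity condition of~\cite{vangoor}. We can handle such loads by combining the conservation law with a generic ellipse of internal forces, an idea taken from~\cite{vangoor}, and a large amplitude.

\begin{prop}\label{prop:all}
Let $n\ge3$ and let the attachment points be pairwise distinct. Then Problem~\ref{prob} has a solution if and only if the static equation~\eqref{eq:statics} has one. In particular, it has a solution whenever these points are not all collinear.
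\end{prop}

\begin{proof}
Necessity is clear, and the last claim follows from the first by Fact~\ref{fact}(ii). For sufficiency, let $Gf_0=w_0$.

We first fix $i$ and find $x,y\in\ker G$ with $x_i\times y_i\ne0$. Choose two other indices $j\neq k$. If $B_i,B_j,B_k$ are not aligned, let $x$ and $y$ be nonzero pairs of opposite forces along $B_iB_j$ and $B_iB_k$, as in Fact~\ref{fact}(i). If they are aligned, write $b_i=sb_j+(1-s)b_k$ with $s\in\mathbb R$. For any $v\in\mathbb R^3$, the forces $v$, $-sv$, $-(1-s)v$ at $B_i,B_j,B_k$ have zero sum and zero moment, and two independent choices of $v$ give $x$ and $y$.

Thus each $\|x_i\times y_i\|^2$ is a nonzero polynomial on the vector space $\ker G\times\ker G$. The product of these $n$ polynomials is nonzero as well, so a single pair $(x,y)$ satisfies $x_i\times y_i\neq0$ for all $i$. With this pair and $A,\xi>0$, put
\[
f(t)=f_0+A\,(x\cos\xi t+y\sin\xi t),\qquad r_i=\|x_i\|+\|y_i\| .
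\]
Then $Gf=w_0$, $\|f_i\|\le\|f_{0i}\|+Ar_i$, and $\|\dot f_i\|\le A\xi r_i$. The conserved angular momentum is $(f_i-f_{0i})\times\dot f_i=A^2\xi\,x_i\times y_i$, so
\[
\|f_i\times\dot f_i\|\ge A\xi\,\bigl(A\|x_i\times y_i\|-r_i\|f_{0i}\|\bigr).
\]
For $A$ large enough, the right-hand side is a positive constant for every $i$, and Lemma~\ref{lem} applies.
\end{proof}

\begin{remark}[Price of the generality]
Proposition~\ref{prop:main} holds for every amplitude, whereas the proof of Proposition~\ref{prop:all} may need a large one. Problem~\ref{prob} prescribes no numerical limit on the tensions, does not restrict the cable directions, and ignores collisions. Proposition~\ref{prop:all} makes no claim under such additional constraints.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}

The theorem of~\cite{source} reduces to the identity~\eqref{eq:key}. Its hypotheses make a conserved determinant nonzero, and this determinant bounds both the tension and the speed from below. When large internal forces and arbitrary cable directions are allowed, the same conservation law gives non-stop flight for all $n\ge3$ distinct attachment points that admit a static equilibrium.

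The explicit bounds~\eqref{eq:bounds} could serve as an objective for choosing the cycle and the phases. It would also be useful to characterize the loads that admit non-stop flight under prescribed limits on tension and cable inclination.

\end{document}
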